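\documentclass[11pt]{article}

\usepackage{natbib}
\usepackage{fullpage}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{hyperref}

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\eps}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\R}{\mathbf R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\X}{\mathcal X}
\newcommand{\Reg}{\mathcal R}
\newcommand{\one}{\mathbf 1}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{On the logarithmic regret of exponential weights\\ in stochastic bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  In this paper, we ask whether exponential weights, tuned for adversarial bandits, can have logarithmic regret on stochastic instances.
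  Existing guarantees for such algorithms are of order $\log^2 T$ at best.
  We prove that the second logarithm can be removed: with its usual learning rate and a smaller exploration rate, EXP3++ attains the optimal order $\sum_x (\log T)/\Delta_x$ and keeps its worst-case guarantee.
  In contrast, every exploration schedule fixed in advance incurs regret $\Omega(\log^2 T)$ on a two-armed instance, even if it is computed from the true gaps.
  Finally, we extend the upper bound to linear bandits with $N$ actions in dimension $d$.
  There we obtain worst-case regret $O(\sqrt{dT\log N})$ together with asymptotic stochastic regret $O(c^* \log N \log T)$, where $c^*$ is the instance-optimal constant.
  Earlier bounds had either a second factor $\log T$, or the possibly much larger $d/\Delta$ in place of $c^*$.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

In a \emph{bandit problem}, a learner repeatedly selects an action and only observes the loss of that action.
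Its \emph{regret} compares its cumulative loss with that of the best fixed action.
With $K$ actions and $T$ rounds, the regret is of order $\sqrt{KT}$ when the losses are set by an adversary.
It is of order $\sum_x (\log T)/\Delta_x$ when they are i.i.d.\ and action $x$ is suboptimal by a gap $\Delta_x$ \citep{lai1985}.
Following \citet{bubeck2012best}, much work has gone into ``best-of-both-worlds'' algorithms, which attain both rates without being told the regime.

The basic method for the adversarial regime is \emph{exponential weights} \citep{auer2002}, that is, Follow-the-Regularized-Leader (FTRL) with the Shannon entropy.
\citet{seldin2014} observed that one can add a small amount of exploration to this algorithm, in an arbitrary way, without harming its worst-case bound.
They tuned this exploration with estimates of the gaps, and showed that the resulting algorithm, EXP3++, has stochastic regret $O(\log^3 T)$.
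\citet{seldin2017} lowered this to $O(\log^2 T)$, which is also the bound available when the gaps are known.

Progress on exponential weights has stopped at this order.
At least one extra logarithm appears in the extension of EXP3++ to feedback graphs \citep{rouyer2022}, and in analyses of the Shannon entropy with data-dependent learning rates \citep{ito2022,jin2023,kong2023}.
The rate $\log T$ was reached by other means: statistical tests \citep{auer2016}, different regularizers \citep{wei2018,zimmert2021,ito2024}, or a master algorithm placed on top of exponential weights \citep{dann2023}.
The extra factor is recorded as a shortcoming of the Shannon entropy by \citet[Table~1]{zimmert2021} and by \citet{jin2023}.
To our knowledge, it has remained open whether exponential weights must pay it.

\paragraph{Our contribution.}

We show that it need not.
It suffices to run EXP3++ with the original gap estimates $\wh\Delta_t(x)$ of \citet{seldin2014}, and to explore at rate $c/(t\wh\Delta_t(x)^2)$ for a numerical constant $c$.
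This rate is too small for the usual confidence intervals.
The proof uses instead the fact that the estimates correct themselves: when one of them drops, the action is explored more, and the noise on that estimate decreases in proportion.
This feedback is necessary, since we prove that any deterministic exploration schedule has regret $\Omega(\log^2T)$.
In particular, EXP3++ does strictly better with estimated gaps than with the true ones.

Because the exploration can be chosen freely, it can also be directed at informative actions.
For linear bandits, we obtain in this way worst-case regret $O(\sqrt{dT\log N})$, and a coefficient of $\log T$ within a factor $O(\log N)$ of the instance-optimal constant $c^*$ of \citet{lattimore2017}.

\paragraph{Related work.}

With full information, \citet{mourtada2019} proved that exponential weights with learning rate of order $1/\sqrt t$ has optimal, constant regret on stochastic instances.
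In Lemma~\ref{lem:reduction} we use their device of charging an initial period at the worst-case rate, which avoids a sum over actions.

The weights of Tsallis-INF \citep{zimmert2021} behave like $1/(t\wh\Delta_t(x)^2)$, so the feedback described above is implicit in that algorithm.
Its estimated gaps have been studied through Lyapunov functions by \citet{zhan2026}, and through a Markov limit in \citet{dynamics2027}.
In EXP3++, the exploration has total mass $O(1/\sqrt t)$ and does not come from the regularizer, and our analysis does not use the self-bounding argument of \citet{zimmert2021}.

For linear bandits, \citet{lee2021} solve an empirical version of the program defining $c^*$, as we do.
They combine it with tests to obtain regret of order $c^*\log^2T$ and robustness to an adversary, both with high probability.
For guarantees of this type the second logarithm is essentially unavoidable \citep{auer2016,lee2021}, and our results concern the pseudo-regret.
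For the pseudo-regret, \citet{dann2023} and \citet{ito2024} obtain $O(d\log N\log T/\Delta)$, where $\Delta$ is the smallest gap.
Our leading term is never of larger order than this one, and can be smaller by an arbitrary factor.
See also \citet{zhao2026} for a recent study of FTRL in this setting.

\paragraph{Outline.}

Section~\ref{sec:setting} introduces the problem and EXP3++.
Section~\ref{sec:exp3} contains the logarithmic upper bound (Theorem~\ref{thm:main}) and the lower bound for deterministic schedules (Theorem~\ref{thm:lower}).
Section~\ref{sec:linear} deals with linear bandits (Theorem~\ref{thm:linear}).
We conclude in Section~\ref{sec:conclusion}, and all proofs are gathered in Section~\ref{sec:proofs}.

\section{The bandit problem and the EXP3++ algorithm}
\label{sec:setting}

Let $\X$ be a set of $N\geq2$ actions. At each round $t\geq1$:
\begin{enumerate}
\item the Learner selects a distribution $p_t$ on $\X$, and the Environment a function $\ell_t:\X\to[-1,1]$;
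\item the Learner draws $I_t\sim p_t$, then incurs and observes $\ell_t(I_t)$.
\end{enumerate}
Both choices may depend on the history $\F_{t-1}$ of the first $t-1$ rounds, and $I_t$ and $\ell_t$ are independent given $\F_{t-1}$.
We write $\E_t=\E[\,\cdot\mid\F_{t-1}]$ and $\mu_t(x)=\E_t[\ell_t(x)]$. The \emph{pseudo-regret} is
\[
  \Reg_T=\max_{x\in\X}\ \E\sum_{t=1}^T\big(\ell_t(I_t)-\ell_t(x)\big).
\]
In the \emph{$K$-armed bandit}, the losses lie in $[0,1]$ and we set $N=d=K$.
In the \emph{linear bandit}, $\X$ is a spanning subset of $\R^d$, and $\mu_t(x)=\langle\theta_t,x\rangle$ for some $\F_{t-1}$-measurable $\theta_t$.
The notation $a\lesssim b$ means that $a$ is at most $b$ times an absolute constant.

\begin{definition}
  \label{def:stochastic}
  An instance is \emph{stochastic with corruption level $C\geq0$} if there are an action $x^*$ and numbers $\Delta_x\in[0,2]$, with $\Delta_{x^*}=0$, such that almost surely
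  \[
    \sum_{t\geq1}\kappa_t\leq C,\qquad\text{where }\ \kappa_t=\max_{x\in\X}\big|\mu_t(x)-\mu_t(x^*)-\Delta_x\big|.
  \]
  We let $\Delta=\min_{x\neq x^*}\Delta_x$.
\end{definition}

The case $C=0$ contains i.i.d.\ losses, as well as the stochastically constrained adversaries of \citet{wei2018}.

The algorithms we consider form loss estimates $\wh\ell_t(x)$, with sums $\wh L_t(x)=\sum_{s\leq t}\wh\ell_s(x)$.
Given a learning rate $\eta_t$ and exploration rates $\eps_t(x)\geq0$, they play
\begin{equation}
  \label{eq:weights}
  p_t=(1-\gamma_t)q_t+\eps_t,\qquad
  q_t(x)=\frac{e^{-\eta_t\wh L_{t-1}(x)}}{\sum_y e^{-\eta_t\wh L_{t-1}(y)}},\qquad
  \gamma_t=\sum_x\eps_t(x).
\end{equation}
The cumulative and normalized \emph{empirical gaps} are
\[
  G_t(x)=\wh L_{t-1}(x)-\min_y\wh L_{t-1}(y),\qquad \wh\Delta_t(x)=\min\big(1,G_t(x)/t\big).
\]

\medskip\noindent
\textbf{EXP3++} \citep{seldin2014}.
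For the $K$-armed bandit, this is~\eqref{eq:weights} with the estimates $\wh\ell_t(x)=\one(I_t=x)\,\ell_t(x)/p_t(x)$ and
\[
  \eta_t=\frac12\sqrt{\frac{\log K}{Kt}},\qquad
  \beta_t=\min\Big(\frac1{2K},\eta_t\Big),\qquad
  \eps_t(x)=\min\big(\beta_t,\xi_t(x)\big).
\]
The parameters $\xi_t(x)\in[0,\infty]$ are free, and may depend on past observations.

\begin{proposition}[\citealp{seldin2014}]
  \label{prop:adversarial}
  For every choice of the $\xi_t(x)$ and every sequence of losses, EXP3++ satisfies $\Reg_T\leq4\sqrt{KT\log K}$ for all $T\geq1$.
\end{proposition}

\section{Regret of EXP3++ on stochastic instances}
\label{sec:exp3}

\subsection{Logarithmic regret with empirical gaps}

The original tuning of EXP3++ takes $\xi_t(x)$ of order $(\log t)^2/(t\wh\Delta_t(x)^2)$.
Our first result shows that the factor $(\log t)^2$ should be dropped.

\begin{theorem}
  \label{thm:main}
  Run EXP3++ with $\xi_t(x)=c/(t\wh\Delta_t(x)^2)$ and $c=768$.
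  On every stochastic instance with $C=0$, and for every $T\geq1$,
  \begin{equation}
    \label{eq:main}
    \Reg_T\lesssim\sum_{x:\Delta_x>0}\Big(\frac{\log T}{\Delta_x}+\frac{K\log K}{\Delta_x^3}\Big).
  \end{equation}
  If $\Delta>0$, then for any corruption level $C$, and with $\Lambda=(K\log K)/\Delta^2$,
  \begin{equation}
    \label{eq:main-unique}
    \Reg_T\lesssim\sum_{x\neq x^*}\frac{\log T}{\Delta_x}+K^{1/3}\big(\Lambda+\sqrt{C\Lambda}\big).
  \end{equation}
\end{theorem}

The proof is given in Section~\ref{sec:proof-main}.
The algorithm does not know $T$, $C$ or the gaps, and Proposition~\ref{prop:adversarial} still applies to it.
Up to a constant factor, the leading term matches the lower bound of \citet{lai1985} for Bernoulli losses with means bounded away from $0$ and $1$.
The bound of \citet{seldin2017} is~\eqref{eq:main} with $\log^2T$ in place of $\log T$, and the same additive term up to logarithmic factors.

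\paragraph{Idea of the proof.}

Suppose that $x^*$ is the current leader, and that $x$ is played with probability about $ct/G_t(x)^2$.
The increment of $G_t(x)$ then has mean $\Delta_x$ and standard deviation at most about $G_t(x)/\sqrt{ct}$.
The noise is thus \emph{multiplicative}:
\[
  G_{t+1}(x)=(1+\zeta_t)\,G_t(x)+\Delta_x,\qquad \E_t[\zeta_t]=0,\qquad\E_t[\zeta_t^2]\lesssim\frac1{ct}.
\]
Solving this linear recursion shows that $\wh\Delta_t(x)/\Delta_x$ has bounded moments of order $-k$, with $k$ proportional to $c$.
This has two consequences.
\begin{enumerate}
\item The expected exploration rate is $O(1/(t\Delta_x^2))$, which sums to the optimal order.
\item The probability that $\wh\Delta_t(x)\leq t^{-1/8}\Delta_x$ is $O(t^{-k/8})$, which is summable for a \emph{constant} $k$.
  Outside of this event, $\eta_tG_t(x)$ grows like a power of $t$, so that $q_t(x)$ is negligible.
\end{enumerate}
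The difficulty is that $x^*$ may itself fall behind, in which case its own estimate becomes noisy and perturbs all the gaps.
We control this first, by a second multiplicative recursion for the potential of the exponential weights.

\subsection{Deterministic exploration rates cannot remove the second logarithm}

When the gaps are known, \citet{seldin2014} use a deterministic rate $\xi_t(x)$ of order $(\log t)/(t\Delta_x^2)$ and obtain regret $O(\log^2T)$.
In view of Theorem~\ref{thm:main}, one might try $c/(t\Delta_x^2)$ instead.
Neither this choice nor any other deterministic one improves the order.

\begin{theorem}
  \label{thm:lower}
  Let $K=2$, with $\ell_t(1)=1/2$ and $\ell_t(2)=1$ for all $t$.
  There is an absolute constant $T_0$ such that, for every $T\geq T_0$ and all deterministic $(\xi_t(x))_{t,x}$, EXP3++ satisfies
  \[
    \Reg_T\geq\frac{\log^2T}{384}.
  \]
\end{theorem}

The proof is given in Section~\ref{sec:proof-lower}.
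The schedule is allowed to depend on both the instance and the horizon.
If it explores $o(\log^2T)$ times in total, then it explores $o(\log T)$ times in some late window $(t,16t]$.
With probability $T^{-o(1)}$, the empirical gap collapses during this window, which causes polynomially many suboptimal plays.

\section{Instance-dependent regret for linear bandits}
\label{sec:linear}

In a linear bandit, the cheapest way to learn about an action may be to play another one.
For weights $w\in[0,\infty)^\X$, let $V(w)=\sum_zw(z)zz^\top$ and
\[
  v(w,x)=\sup_{y\in\R^d}\big\{2\langle x,y\rangle-y^\top V(w)y\big\}.
\]
This equals $x^\top V(w)^+x$ when $x$ is in the range of $V(w)$, where $^+$ denotes the pseudo-inverse, and is infinite otherwise.
As a function of $w$, it is convex, lower semicontinuous, nonincreasing and homogeneous of degree $-1$.

When $\Delta>0$, we call $\alpha\in[0,\infty)^\X$ \emph{admissible} if $v(\alpha,x)\leq\Delta_x^2$ for all $x\neq x^*$, and we set
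\[
  c^*=\inf\Big\{\sum_x\alpha(x)\Delta_x:\ \alpha\text{ admissible}\Big\}.
\]
For standard Gaussian noise, $2c^*\log T$ is the optimal asymptotic regret of consistent algorithms \citep{lattimore2017}.

\medskip\noindent
\textbf{Linear EXP3++.}
This is~\eqref{eq:weights} with the following choices. Let
\[
  c=768\lceil\log N\rceil,\qquad
  \eta_t=\beta_t=\min\Big(\frac1{4d},\frac12\sqrt{\frac{\log N}{dt}}\Big),\qquad
  S_t=\Big\{x:\wh\Delta_t(x)^2\leq\frac c{t\beta_t}\Big\}.
\]
The exploration $\eps_t$ minimizes $\sum_x\eps(x)\wh\Delta_t(x)$ over $\eps\in[0,\infty)^\X$, subject to
\begin{equation}
  \label{eq:program}
  \sum_x\eps(x)\leq2d\beta_t,\qquad
  v(\eps\one_{S_t},x)\leq\frac1{\beta_t}\ \ (x\in S_t),\qquad
  v(\eps,x)\leq\frac{t\wh\Delta_t(x)^2}c\ \ (x\notin S_t).
\end{equation}
The loss estimates are
\[
  \wh\ell_t(x)=
  \begin{cases}
    x^\top V(p_t\one_{S_t})^+I_t\ \one(I_t\in S_t)\,\ell_t(I_t)&\text{if }x\in S_t,\\
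    x^\top V(p_t)^{-1}I_t\ \ell_t(I_t)&\text{otherwise.}
  \end{cases}
\]

The convex program is always feasible.
Indeed, by the theorem of \citet{kiefer1960}, each nonempty $S\subset\X$ carries a distribution $\nu_S$ with $v(\nu_S,x)\leq d$ for all $x\in S$, so that $d\beta_t(\nu_{S_t}+\nu_\X)$ satisfies~\eqref{eq:program}.
When $\X$ is the canonical basis, the last two constraints read $\eps(x)\geq\min(\beta_t,c/(t\wh\Delta_t(x)^2))$, which is the rule of Theorem~\ref{thm:main}.
Actions of $S_t$ are estimated from plays in $S_t$ only, so that a rarely played action cannot cause a large jump in their weights.

\begin{theorem}
  \label{thm:linear}
  On every instance, Linear EXP3++ satisfies $\Reg_T\leq16\sqrt{dT\log N}$ for all $T\geq1$.
  On a stochastic instance with $\Delta>0$ and corruption level $C$, it also satisfies, for every admissible $\alpha$ and every $T\geq1$,
  \begin{equation}
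    \label{eq:linear}
    \Reg_T\lesssim\Big(\sum_x\alpha(x)\Delta_x\Big)\log N\log T+\Lambda+\sqrt{C\Lambda},
    \qquad\Lambda=\Big(\frac d{\Delta^2}+\|\alpha\|_1\Big)\log N.
  \end{equation}
  In particular, $\limsup_{T\to\infty}\Reg_T/\log T\lesssim c^*\log N$.
\end{theorem}

The proof is given in Section~\ref{sec:proof-linear}.
The worst-case bound has the same order as that of \citet{bubeck2012linear} for the purely adversarial problem.
The next two examples compare the leading term of~\eqref{eq:linear} with the bound $O(d\log N\log T/\Delta)$ of \citet{dann2023} and \citet{ito2024}.

\begin{example}[The leading term is never worse]
  Let $\X_j=\{x:\Delta_x\leq2^{j+1}\Delta\}$ and $\alpha=\sum_{j\geq0}d\,4^{-j}\Delta^{-2}\nu_{\X_j}$.
  If $2^j\Delta\leq\Delta_x\leq2^{j+1}\Delta$, then $v(\alpha,x)\leq4^j\Delta^2\leq\Delta_x^2$, so $\alpha$ is admissible.
  Moreover, $\sum_x\alpha(x)\Delta_x\leq4d/\Delta$ and $\|\alpha\|_1\leq2d/\Delta^2$.
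\end{example}

\begin{example}[An informative action]
  Following \citet{lattimore2017}, take $\X=\{e_1,e_2,(1-\Delta)e_1+2\Delta e_2\}$ with $\Delta<1$, and $\theta_t=-e_1$.
  The weights $\alpha(e_1)=2/\Delta^2$, $\alpha(e_2)=8$ are admissible, so that $c^*\leq8$.
  Theorem~\ref{thm:linear} gives $O(\log T+1/\Delta^2)$, instead of $O((\log T)/\Delta)$.
\end{example}

\section{Conclusion}
\label{sec:conclusion}

We showed that exponential weights, with its standard worst-case learning rate, has logarithmic regret on stochastic bandits once its exploration responds to its own loss estimates.
For EXP3++, the order $\log^2T$ is the best achievable when the exploration is fixed in advance.

Two limitations remain.
First, our additive terms scale at least as $1/\Delta^2$ and our constants are large, so that Tsallis-INF keeps better finite-time guarantees for the $K$-armed bandit.
Second, we do not determine whether the factor $\log N$ in front of $c^*$ is necessary for algorithms that are robust to an adversary.

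\section{Proofs}
\label{sec:proofs}

Sections~\ref{sec:proof-basic} to~\ref{sec:proof-reduction} apply to the algorithms of Theorems~\ref{thm:main} and~\ref{thm:linear} simultaneously.
In both cases $c=64k$ for an integer $k\geq12$, namely $k=12$ and $k=12\lceil\log N\rceil$ respectively.
Set
\[
  h_t=\sqrt{\frac{d\log N}t},\qquad\delta_t=\sqrt{\frac c{t\beta_t}}.
\]
The sequences $\eta_t$ and $\beta_t$ are nonincreasing, we have $d\leq N$, and the definitions give
\begin{equation}
  \label{eq:facts}
  \begin{gathered}
    \beta_t\leq\eta_t\leq\min\Big(\frac12,\frac{h_t}{2d}\Big),\qquad
    \gamma_t\leq\min\Big(\frac12,h_t\Big),\qquad
    \frac1{\beta_t}\leq\max\Big(4d,2\sqrt{\frac{dt}{\log N}}\Big),\\
    \frac1{\eta_1}\leq4d,\qquad
    \Big(\frac1{\eta_t}-\frac1{\eta_{t-1}}\Big)\log N\leq2h_t\quad(t\geq2).
  \end{gathered}
\end{equation}
We will also use that $p_t\geq q_t/2$ and $q_t(x)\leq e^{-\eta_tG_t(x)}$.

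\subsection{Loss estimates and the potential}
\label{sec:proof-basic}

As is usual for exponential weights \citep[see][]{derooij2014}, we introduce the mix loss and the expected mixability gap
\[
  m_t=-\frac1{\eta_t}\log\sum_xq_t(x)e^{-\eta_t\wh\ell_t(x)},\qquad
  \sigma_t=\langle q_t,\mu_t\rangle-\E_t[m_t].
\]

\begin{lemma}
  \label{lem:estimates}
  For all $t$ and $x$, we have $\E_t[\wh\ell_t(x)]=\mu_t(x)$ and
  \begin{gather}
    \label{eq:estimates}
    |\wh\ell_t(x)|\leq\max\Big(\frac1{\beta_t},\frac{t\wh\Delta_t(x)}c\Big),\qquad
    \E_t[\wh\ell_t(x)^2]\leq\max\Big(\frac1{\beta_t},\frac{t\wh\Delta_t(x)^2}c\Big),\\
    \label{eq:mix}
    |m_t|\leq\frac3{\beta_t},\qquad\E_t[m_t^2]\leq\frac9{\beta_t},\qquad\sigma_t\leq2h_t.
  \end{gather}
\end{lemma}

\begin{proof}
  We drop the index $t$. By Jensen's inequality and $-\log y\geq1-y$,
  \begin{equation}
    \label{eq:sandwich}
    \frac1\eta\sum_xq(x)\big(1-e^{-\eta\wh\ell(x)}\big)\leq m\leq\langle q,\wh\ell\rangle.
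  \end{equation}

  \emph{The $K$-armed case.}
  The estimates are unbiased, and both $\wh\ell(x)$ and $\E_t[\wh\ell(x)^2]$ lie in $[0,1/p(x)]$.
  Since $p(x)\geq\eps(x)$ and $\wh\Delta(x)\leq1$, this gives~\eqref{eq:estimates}.
  By~\eqref{eq:sandwich} we have $0\leq m\leq2$, while $1/\beta\geq4$.
  Finally, $1-e^{-y}\geq y-y^2/2$ for $y\geq0$, so $\sigma\leq\frac\eta2\sum_xq(x)/p(x)\leq\eta K\leq2h$.

  \emph{The linear case.}
  For $S'\in\{S,\X\}$, we have $\E_t[I\,\one(I\in S')\ell(I)]=V(p\one_{S'})\theta$, and the range of $V(p\one_{S'})$ contains $S'$.
  Hence the estimates are unbiased.
  Their second moment is at most $v(p\one_S,x)$ for $x\in S$, and at most $v(p,x)$ otherwise.
  The second bound in~\eqref{eq:estimates} thus follows from~\eqref{eq:program} and $p\geq\eps$.
  For $x\in S$, the Cauchy--Schwarz inequality gives $|\wh\ell(x)|\leq1/\beta$.
  If $x\notin S$, then $\delta<1$, that is, $1/\beta<t/c$.
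  In this case $v(p,z)\leq t/c$ for all $z\in\X$, and $|\wh\ell(x)|\leq\sqrt{v(p,x)v(p,I)}\leq t\wh\Delta(x)/c$.

  For~\eqref{eq:mix}, let $\omega(x)=q(x)e^{\eta|\wh\ell(x)|}$ and $Q=\sum_x\omega(x)\wh\ell(x)^2$.
  Combining~\eqref{eq:sandwich} with $|1-e^{-y}|\leq|y|e^{|y|}$ and $1-e^{-y}\geq y-y^2e^{|y|}/2$, we get
  \begin{equation}
    \label{eq:omega}
    |m|\leq\sum_x\omega(x)|\wh\ell(x)|,\qquad m^2\leq Q\sum_x\omega(x),\qquad\sigma\leq\frac\eta2\E_t[Q].
  \end{equation}
  For $x\in S$, we have $\eta|\wh\ell(x)|\leq1$ and $\omega(x)\leq e\,q(x)$.
  The contribution of $S$ to $\E_t[Q]$ is therefore at most $2e\sum_{x\in S}p(x)v(p\one_S,x)\leq2ed$.

  For $x\notin S$, let $y=\eta t\wh\Delta(x)$ and $y_0=\eta t\delta=\sqrt{c\eta t}$, so that $y>y_0>c$.
  Then $\eta|\wh\ell(x)|\leq y/c$ and $\omega(x)\leq e^{-y/2}$.
  Hence the sums of $\omega(x)$ and of $\eta\,\omega(x)|\wh\ell(x)|$ over $x\notin S$ are both at most $Ne^{-c/2}\leq1/4$.
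  Next, $1/\eta$ equals either $4d$ or $4d\eta t/\log N$, so that $1/\eta\leq4dy_0^2$.
  It follows that $\E_t[\wh\ell(x)^2]\leq y^2/(\eta y_0^2)\leq4dy^2$, and the contribution of $\X\setminus S$ to $\E_t[Q]$ is at most $4dNc^2e^{-c/2}\leq d/2$.

  Altogether, $\sum_x\omega(x)\leq3$, $\sum_x\omega(x)|\wh\ell(x)|\leq3/\eta$ and $\E_t[Q]\leq6d$.
  Since $\eta=\beta\leq1/(4d)$, inequalities~\eqref{eq:omega} and~\eqref{eq:facts} give~\eqref{eq:mix}.
\end{proof}

Define the potential $P_t(x)=-\eta_t^{-1}\log q_t(x)$, which satisfies $P_t(x)\geq G_t(x)\geq0$.
Let $H$ denote the Shannon entropy.

\begin{lemma}
  \label{lem:potential}
  There are random variables $\pi_t$, with $\pi_1=0$ and $0\leq\pi_t\leq\min(2h_t,H(q_t)/\eta_t)$, such that
  \begin{equation}
    \label{eq:potential}
    P_{t+1}(x)-P_t(x)=\wh\ell_t(x)-m_t+\pi_{t+1}
  \end{equation}
  for all $t$ and $x$. Consequently,
  \begin{equation}
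    \label{eq:hedge}
    \E\sum_{t=1}^T\big(\langle q_t,\mu_t\rangle-\mu_t(x)\big)\leq4d\log N+\E\sum_{t=1}^T(\sigma_t+\pi_{t+1}),
  \end{equation}
  and $\Reg_T\leq16\sqrt{dT\log N}$ on every instance.
\end{lemma}

\begin{proof}
  Let $\phi(z)=z\log\sum_ye^{-\wh L_t(y)/z}$ for $z>0$.
  Then~\eqref{eq:potential} holds with $\pi_{t+1}=\phi(1/\eta_{t+1})-\phi(1/\eta_t)$.
  The function $\phi$ is convex, and $\phi'(z)$ is the entropy of the distribution proportional to $e^{-\wh L_t/z}$.
  Thus $0\leq\pi_{t+1}\leq(1/\eta_{t+1}-1/\eta_t)H(q_{t+1})$, and the bounds on $\pi_t$ follow from~\eqref{eq:facts}.

  To get~\eqref{eq:hedge}, sum~\eqref{eq:potential}, take expectations, and use $P_{T+1}(x)\geq0$ and $P_1(x)\leq4d\log N$.
  Replacing $q_t$ by $p_t$ costs at most $2\gamma_t\leq2h_t$ per round, so that
  \[
    \Reg_T\leq4d\log N+6\sum_{t\leq T}h_t\leq4d\log N+12\sqrt{dT\log N}.
  \]
  This proves the last claim when $T\geq d\log N$. Otherwise, it follows from $\Reg_T\leq2T$.
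\end{proof}

\subsection{Fluctuations of the empirical gaps}
\label{sec:proof-gaps}

In this section and the next, the instance is stochastic with corruption level $C$.
For $t\geq1$ and $g\in(0,2]$, define
\[
  n_t=\frac c{\beta_t}+d\log N+C,\qquad
  \tau(g)=576\Big(\frac{cd+d\log N+C}{g^2}+\frac{c^2d}{g^4\log N}\Big).
\]
Let $t\geq\tau=\tau(g)$.
By~\eqref{eq:facts}, we have $n_t/(tg^2)\leq\frac1{144}(\tau/t)+\frac1{12}(\tau/t)^{1/2}\leq\frac14(\tau/t)^{1/2}$.
Also $t\geq4d\log N$, so that $\eta_t=\frac12\sqrt{\log N/(dt)}$ for both algorithms.
Therefore, for $t\geq\tau(g)$,
\begin{equation}
  \label{eq:burnin}
  \delta_t\leq\sqrt{\frac{n_t}t}\leq\frac g2\Big(\frac{\tau(g)}t\Big)^{1/4}\leq1,
  \qquad
  \eta_t\,t\,g\geq12\Big(\frac t{\tau(g)}\Big)^{1/2}\log N.
\end{equation}

The next lemma bounds the effect of one step of multiplicative noise.

\begin{lemma}
  \label{lem:step}
  Let $\zeta$ be a centered random variable with $|\zeta|\leq8/c$ and $\E[\zeta^2]\leq16/(cs)$ for some $s>0$.
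  Then $\E[(1+\zeta)^k]$ and $\E[(1+\zeta)^{-k}]$ are both at most $e^{k/(4s)}$.
\end{lemma}

\begin{proof}
  For $|z|\leq8/c=1/(8k)$, the second derivatives of $(1+z)^{\pm k}$ are at most $k(k+1)(1-\frac1{8k})^{-k-2}\leq2k^2$.
  By Taylor's formula, both expectations are at most $1+k^2\E[\zeta^2]\leq1+k/(4s)$.
\end{proof}

We first bound the empirical gaps from above. Applied to $x^*$, this bound shows that the best action does not fall far behind.

\begin{lemma}
  \label{lem:upper}
  If $t\geq n_t$, then for every $x\in\X$,
  \[
    \Big(\E\max_{s\leq t}G_s(x)^k\Big)^{1/k}\lesssim\Delta_xt+\sqrt{n_tt}.
  \]
\end{lemma}

\begin{proof}
  Write $n=n_t$. For $s\leq t$, let $\bar s=\max(s,n)$ and
  \[
    Y_s=P_s(x)+\sqrt{n\bar s}+2\Big(C-\sum_{r<s}\kappa_r\Big).
  \]
  This variable is $\F_{s-1}$-measurable, and $Y_s\geq G_s(x)+\sqrt{n\bar s}\geq n$.
  Let
  \[
    \zeta_s=\frac{\wh\ell_s(x)-m_s-\E_s[\wh\ell_s(x)-m_s]}{Y_s}.
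  \]
  By Definition~\ref{def:stochastic} and~\eqref{eq:mix},
  \[
    \E_s[\wh\ell_s(x)-m_s]=\mu_s(x)-\langle q_s,\mu_s\rangle+\sigma_s\leq\Delta_x+2\kappa_s+2h_s.
  \]
  Moreover, $\pi_{s+1}\leq2h_s$ and $h_s\leq\sqrt{n/s}$, and the term $\sqrt{n\bar s}$ increases by at most $\sqrt{n/s}$ from $s$ to $s+1$.
  Hence~\eqref{eq:potential} gives
  \begin{equation}
    \label{eq:upper-recursion}
    Y_{s+1}\leq(1+\zeta_s)Y_s+a_s,\qquad a_s=\Delta_x+5\sqrt{n/s}.
  \end{equation}

  We now check the conditions of Lemma~\ref{lem:step}.
  First, $1/\beta_s\leq n/c$, which is at most both $Y_s/c$ and $Y_s^2/(c\bar s)$.
  Second, $s\wh\Delta_s(x)\leq G_s(x)\leq Y_s$.
  Third, $s\wh\Delta_s(x)^2\leq Y_s^2/\bar s$: for $s\geq n$ this follows from the previous bound, and for $s<n$ from $s\wh\Delta_s(x)^2\leq Y_s\leq Y_s^2/n$.
  Lemma~\ref{lem:estimates} then yields $|\zeta_s|\leq8/c$ and $\E_s[\zeta_s^2]\leq16/(c\bar s)$.

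  Define $\bar Y_1=Y_1$ and $\bar Y_{s+1}=(1+\zeta_s)\bar Y_s+a_s$.
  This is a nonnegative submartingale, and $\bar Y_s\geq Y_s\geq G_s(x)$ by~\eqref{eq:upper-recursion}.
  By Lemma~\ref{lem:step} and Minkowski's inequality, $\|\bar Y_{s+1}\|_{L^k}\leq e^{1/(4\bar s)}\|\bar Y_s\|_{L^k}+a_s$.
  Now $Y_1\leq5n$, $\sum_{s\leq t}1/\bar s\leq1+\log(t/n)$ and $\sum_{r<s\leq t}1/\bar s\leq\log(t/r)$, so that
  \[
    \|\bar Y_t\|_{L^k}\leq5n\Big(\frac{et}n\Big)^{1/4}+\sum_{r<t}a_r\Big(\frac tr\Big)^{1/4}\lesssim\Delta_xt+\sqrt{nt}.
  \]
  Doob's $L^k$ inequality concludes the proof.
\end{proof}

We can now bound the lower tail, which is the main step of the analysis.

\begin{lemma}
  \label{lem:lower}
  There is an absolute constant $A\geq2$ such that, whenever $\Delta_x>0$, $t\geq\tau(\Delta_x)$ and $u\geq(\tau(\Delta_x)/t)^{1/8}$,
  \[
    \P\big(\wh\Delta_t(x)\leq u\Delta_x\big)\leq(Au)^k.
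  \]
\end{lemma}

\begin{proof}
  We may assume $u<1/2$.
  Then $u\Delta_x<1$, and the event considered is $\{G_t(x)\leq B\}$, with $B=u\Delta_xt$.
  By~\eqref{eq:burnin}, we have $n_t\leq\sqrt{n_tt}\leq uB\leq B$.
  Let $\Omega=\{\max_{s\leq t}G_s(x^*)\leq B\}$.
  Lemma~\ref{lem:upper} applied to $x^*$ and Markov's inequality give $\P(\Omega^c)\leq(A'u)^k$, for an absolute constant $A'$.

  For $s\leq t$, let
  \[
    X_s=\wh L_{s-1}(x)-\wh L_{s-1}(x^*)+2B+\sum_{r<s}\kappa_r.
  \]
  If $G_s(x^*)\leq B$, then $X_s\geq G_s(x)+B$, and we set
  \[
    \zeta_s=\frac{\wh\ell_s(x)-\wh\ell_s(x^*)-\mu_s(x)+\mu_s(x^*)}{X_s}.
  \]
  Otherwise, we set $\zeta_s=0$.
  In the first case, $G_s(x)$ and $G_s(x^*)$ are both at most $X_s$, and $1/\beta_s\leq n_t/c\leq\min(X_s/c,X_s^2/(cs))$.
  By Lemma~\ref{lem:estimates}, we thus always have $\E_s[\zeta_s]=0$, $|\zeta_s|\leq4/c$ and $\E_s[\zeta_s^2]\leq4/(cs)$.

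  On $\Omega$, we have $X_{s+1}\geq(1+\zeta_s)X_s+\Delta_x$ for all $s<t$.
  Iterating this inequality and discarding positive terms gives
  \[
    X_t\geq\Delta_x\sum_{t/2\leq r<t}\Pi_r,\qquad\Pi_r=\prod_{r<s<t}(1+\zeta_s).
  \]
  This sum has at least $t/3$ terms.
  For each of them, Lemma~\ref{lem:step} and successive conditioning give $\E[\Pi_r^{-k}]\leq e^{k/4}$.
  By convexity of $y\mapsto y^{-k}$,
  \[
    \E\big[X_t^{-k}\one_\Omega\big]\leq\Big(\frac{3e^{1/4}}{\Delta_xt}\Big)^k\leq\Big(\frac4{\Delta_xt}\Big)^k.
  \]
  Finally, $G_t(x)\leq B$ implies $X_t\leq3B+C\leq4B$.
  By Markov's inequality, $\P(\{G_t(x)\leq B\}\cap\Omega)\leq(16u)^k$, and the lemma holds with $A=A'+16$.
\end{proof}

\subsection{Reduction to the cost of exploration}
\label{sec:proof-reduction}

Assume that $\Delta>0$, and fix $g\in(0,\Delta]$.
Write $\tau=\tau(g)$, $u_t=(\tau/t)^{1/8}$ and $\Lambda_g=(d\log N)/g^2$.
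We say that round $t$ is \emph{settled}, and denote this event by $E_t$, if
\[
  t\geq\tau\qquad\text{and}\qquad\wh\Delta_t(x)>u_t\Delta_x\ \text{ for all }x\neq x^*.
\]
By~\eqref{eq:burnin}, on a settled round we have
\begin{equation}
  \label{eq:settled}
  G_t(x^*)=0\qquad\text{and}\qquad\wh\Delta_t(x)>u_tg\geq\delta_t\ \text{ for all }x\neq x^*.
\end{equation}

\begin{lemma}
  \label{lem:reduction}
  For every $T\geq1$,
  \[
    \Reg_T\lesssim\sum_{t=1}^T\E\Big[\one_{E_t}\sum_x\eps_t(x)\Delta_x\Big]+N^{4/k}\big(\Lambda_g+\sqrt{C\Lambda_g}\big).
  \]
\end{lemma}

\begin{proof}
  If $T<C/\Delta$, this follows from the worst-case bound of Lemma~\ref{lem:potential}.
  Otherwise, the maximum defining $\Reg_T$ is attained at $x^*$.
  Let $r_t=\langle q_t,\mu_t\rangle-\mu_t(x^*)$. Since $r_t\geq-\kappa_t$ and $\gamma_t\leq h_t$,
  \[
    \langle p_t,\mu_t\rangle-\mu_t(x^*)\leq r_t+\sum_x\eps_t(x)\Delta_x+2h_t\kappa_t.
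  \]
  As $\kappa_t\leq4$, splitting the sum at $t=C$ shows that $\sum_th_t\kappa_t\lesssim\sqrt{Cd\log N}\lesssim\sqrt{C\Lambda_g}$.
  In view of~\eqref{eq:hedge}, it remains to bound $\sum_{t\geq1}\E[W_t]$, where
  \[
    W_t=\max(\sigma_t,0)+\pi_t+\one_{E_t^c}\sum_x\eps_t(x)\Delta_x.
  \]

  \emph{Unsettled rounds.}
  We always have $W_t\leq6h_t$.
  Since $\tau\geq\tau(\Delta_x)$ for $x\neq x^*$, Lemma~\ref{lem:lower} and a union bound give $\P(E_t^c)\leq(AN^{1/k}u_t)^k$ for $t\geq\tau$.
  As $k\geq12$, it follows that for all $t\geq1$,
  \[
    \P(E_t^c)\leq\min\big(1,(\bar\tau/t)^{3/2}\big),\qquad\bar\tau=A^8N^{8/k}\tau.
  \]

  \emph{Settled rounds.}
  Let $\psi=\sum_{x\neq x^*}e^{-\eta_tG_t(x)/2}$.
  For $x\neq x^*$, \eqref{eq:settled} gives $G_t(x)/c\geq t\delta_t/c=1/(\beta_t\delta_t)\geq1/\beta_t$.
  By~\eqref{eq:estimates}, both $|\wh\ell_t(x)|$ and $|\wh\ell_t(x^*)|$ are then at most $G_t(x)/c$, so that
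  \[
    \wh\ell_t(x^*)-m_t=\frac1{\eta_t}\log\sum_xq_t(x)e^{\eta_t(\wh\ell_t(x^*)-\wh\ell_t(x))}\leq\frac{\log(1+\psi)}{\eta_t}\leq\frac\psi{\eta_t}.
  \]
  Since $r_t\leq2\psi$ and $\eta_t\leq1/2$, we get $\sigma_t=r_t+\E_t[\wh\ell_t(x^*)-m_t]\leq2\psi/\eta_t$.
  In addition,
  \[
    H(q_t)\leq\sum_{x\neq x^*}\big(1+\eta_tG_t(x)\big)e^{-\eta_tG_t(x)}\leq2\psi.
  \]
  Hence $W_t\leq4\psi/\eta_t$.

  Next, for $x\neq x^*$ we have $(\eta_tG_t(x))^2\geq(\eta_tt\delta_t)^2\geq\eta_tt$, and therefore
  \[
    \frac1{\eta_th_t}=\frac{8d(\eta_tt)^2}{\log^2N}\lesssim N\big(\eta_tG_t(x)\big)^4.
  \]
  By~\eqref{eq:settled} and~\eqref{eq:burnin}, we also have $\eta_tG_t(x)\geq12y\log N$, where $y=(t/\tau)^{3/8}\geq1$.
  Using $z^4e^{-z/2}\lesssim e^{-z/4}$ for $z\geq0$, we obtain
  \[
    \frac{W_t}{h_t}\lesssim N\sum_{x\neq x^*}e^{-\eta_tG_t(x)/4}\leq N^{2-3y}\leq2^{-y}\lesssim\Big(\frac\tau t\Big)^{3/2}.
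  \]

  Combining the two cases,
  \[
    \sum_{t\geq1}\E[W_t]\lesssim\sum_{t\geq1}h_t\min\big(1,(\bar\tau/t)^{3/2}\big)\lesssim\sqrt{d\bar\tau\log N}\lesssim N^{4/k}\sqrt{d\tau\log N}.
  \]
  Finally, $c\lesssim\log N$ and $g\leq2$ imply that $d\tau\log N\lesssim\Lambda_g^2+C\Lambda_g$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{sec:proof-main}

Here $k=12$. Consider an arm $x$ with $\Delta_x>0$, a number $g\in(0,\Delta_x]$ and a round $t\geq\tau(g)$, and let $u_t=(\tau(g)/t)^{1/8}$.
Let $Z=\Delta_x/\wh\Delta_t(x)$ if $\wh\Delta_t(x)>u_t\Delta_x$, and $Z=0$ otherwise.
For $y>0$, the probability $\P(Z\geq y)$ is zero if $y\geq1/u_t$, and at most $(A/y)^{12}$ otherwise, by Lemma~\ref{lem:lower}.
Thus $\E[Z^2]\lesssim1$, and the choice of $\xi_t(x)$ gives
\begin{equation}
  \label{eq:exploration}
  \E\big[\eps_t(x)\one(\wh\Delta_t(x)>u_t\Delta_x)\big]\leq\frac{c\,\E[Z^2]}{t\Delta_x^2}\lesssim\frac1{t\Delta_x^2}.
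\end{equation}
If $\Delta>0$, inserting~\eqref{eq:exploration} with $g=\Delta$ into Lemma~\ref{lem:reduction} proves~\eqref{eq:main-unique}.

For~\eqref{eq:main}, let $C=0$, so that $\Reg_T=\sum_x\Delta_x\sum_{t\leq T}\E[p_t(x)]$.
Fix $x$ with $\Delta_x>0$, and take $g=\Delta_x$ and $\tau=\tau(\Delta_x)$.
For $t\geq\tau$, the event $\{\wh\Delta_t(x)\leq u_t\Delta_x\}$ has probability at most $A^{12}(\tau/t)^{3/2}$.
On its complement, \eqref{eq:burnin} gives
\[
  q_t(x)\leq\exp\big(-12(t/\tau)^{3/8}\log K\big)\lesssim(\tau/t)^{3/2}.
\]
Since $p_t\leq q_t+\eps_t$, these bounds and~\eqref{eq:exploration} imply that
\[
  \sum_{t\leq T}\E[p_t(x)]\lesssim\tau+\sum_{\tau\leq t\leq T}\Big\{\Big(\frac\tau t\Big)^{3/2}+\frac1{t\Delta_x^2}\Big\}\lesssim\tau+\frac{\log T}{\Delta_x^2}.
\]
It remains to note that $\tau\lesssim(K\log K)/\Delta_x^4$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}
\label{sec:proof-lower}

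Fix an integer $t\geq7$ with $16t\leq T$.
Let $J=\{t+1,\dots,16t\}$, and let $\Gamma_J=\sum_{s\in J}\eps_s(2)$, which is deterministic.
We first show that
\begin{equation}
  \label{eq:window}
  \Reg_T\geq\tfrac18\,t^{1/4}e^{-2\Gamma_J-116}.
\end{equation}

Let $z_s=\eta_s(\wh L_{s-1}(2)-\wh L_{s-1}(1))$, so that $q_s(2)=1/(1+e^{z_s})$.
Let $M_s$ be the number of plays of arm $2$ in the rounds of $J$ before $s$, and $M$ their number in the whole of $J$.
Call $s\in J$ \emph{critical} if $e^{-z_s}\leq t^{-3/4}$ and $M_s<t^{1/4}$.
Let $\lambda_s=p_s(2)\one(s\text{ is critical})$, which is $\F_{s-1}$-measurable and at most $1/4+t^{-3/4}\leq1/2$.

Consider two critical rounds $s<s'$ with $M_s=M_{s'}$.
Only arm $1$ is played in rounds $s,\dots,s'-1$, and each such play increases $\wh L(1)$ by at least $1/2$.
Since $z_s>0$ and the learning rate decreases, $z_{s'}\leq z_s-\eta_{16t}(s'-s)/2$.
Summing a geometric series, the total of $q_s(2)$ over the critical rounds with a given value of $M_s$ is at most
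\[
  t^{-3/4}\big(1+2/\eta_{16t}\big)\leq29\,t^{-1/4}.
\]
There are at most $2t^{1/4}$ such values, so that $\sum_{s\in J}\lambda_s\leq\Gamma_J+58$ almost surely.

Let $D_s$ be the event that arm $2$ is not played in any critical round up to time $s$.
The process $\one_{D_s}/\prod_{t<r\leq s}(1-\lambda_r)$, for $t\leq s\leq16t$, is a martingale started at $1$.
Since $1-\lambda\geq e^{-2\lambda}$ on $[0,1/2]$, this gives $\P(D_{16t}\mid\F_t)\geq e^{-2\Gamma_J-116}$.
In addition, $\E[\wh L_t(2)]=t$. By Markov's inequality, the event $D=D_{16t}\cap\{\wh L_t(2)\leq2t\}$ thus has probability at least $\frac12e^{-2\Gamma_J-116}$.

Suppose that $D$ holds and that $M<t^{1/4}$.
Whenever arm $2$ is played in $J$, we then have $e^{-z_s}>t^{-3/4}$, so that $p_s(2)\geq q_s(2)/2\geq t^{-3/4}/4$.
It follows that $\wh L_s(2)\leq2t+4Mt^{3/4}\leq6t$ throughout $J$.
On the other hand, $\wh L_{s-1}(1)\geq(13t-M)/2\geq6t$ for $14t<s\leq16t$.
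In these $2t$ rounds we have $p_s(2)\geq1/4$, whence $\sum_{s\in J}p_s(2)\geq t/2\geq t^{1/4}$.

We have shown that $M+\sum_{s\in J}p_s(2)\geq t^{1/4}$ on $D$.
The left-hand side is nonnegative and has expectation $2\E[M]\leq4\Reg_T$, which proves~\eqref{eq:window}.

For $T$ large enough, the choices $t=16^j\lceil\sqrt T\rceil$, $j\geq0$, provide at least $(\log T)/6$ disjoint windows $J$ within the horizon.
If all of them satisfy $\Gamma_J\geq(\log T)/32$, then $\Reg_T\geq\frac12\sum_J\Gamma_J\geq(\log^2T)/384$.
Otherwise, \eqref{eq:window} gives $\Reg_T\geq\frac18e^{-116}T^{1/16}$, which exceeds $(\log^2T)/384$ once $T$ is larger than an absolute constant. \qed

\subsection{Proof of Theorem~\ref{thm:linear}}
\label{sec:proof-linear}

The worst-case bound is part of Lemma~\ref{lem:potential}.
For~\eqref{eq:linear}, we apply Lemma~\ref{lem:reduction} with $g=\min(\Delta,\sqrt{d/\|\alpha\|_1})$.
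Then $\Lambda_g\leq\Lambda$ and $N^{1/k}\leq e^{1/12}$, so that only the cost of exploration on settled rounds remains to be bounded.

On a settled round, $S_t=\{x^*\}$ by~\eqref{eq:settled}.
Let $\rho=\max_{x\neq x^*}\Delta_x/\wh\Delta_t(x)$. We have $\rho<1/u_t$, and hence $\rho\delta_t\leq g$.
We claim that
\[
  \eps'=\beta_t\one_{\{x^*\}}+\frac{c\rho^2}t\,\alpha
\]
satisfies the constraints~\eqref{eq:program}.
Its total mass is $\beta_t(1+\rho^2\delta_t^2\|\alpha\|_1)\leq\beta_t(1+d)\leq2d\beta_t$.
The constraint on $x^*$ holds because $\eps'(x^*)\geq\beta_t$.
For $x\neq x^*$, admissibility gives $v(\eps',x)\leq t\Delta_x^2/(c\rho^2)\leq t\wh\Delta_t(x)^2/c$.

Since $\eps_t$ is optimal and $\wh\Delta_t(x^*)=0$, we deduce that on $E_t$,
\begin{equation}
  \label{eq:compare}
  \sum_x\eps_t(x)\Delta_x\leq\rho\sum_x\eps_t(x)\wh\Delta_t(x)\leq\rho\sum_x\eps'(x)\wh\Delta_t(x)=\frac{c\rho^3}t\sum_{x\neq x^*}\alpha(x)\wh\Delta_t(x).
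\end{equation}
By Lemma~\ref{lem:lower} and a union bound, for every $y>0$,
\[
  \P\big(E_t\cap\{\rho\geq y\}\big)\leq\min\big(1,N(A/y)^k\big)\leq(2A/y)^{12},
\]
the event being empty when $y\geq1/u_t$.
Thus $\E[\rho^6\one_{E_t}]\lesssim1$.
Furthermore, for $t\geq\tau(g)$ and $x\neq x^*$, Lemma~\ref{lem:upper} and~\eqref{eq:burnin} give $\E[\wh\Delta_t(x)^2]^{1/2}\lesssim\Delta_x+g\leq2\Delta_x$.
Applying the Cauchy--Schwarz inequality to each term of~\eqref{eq:compare}, we obtain
\[
  \E\Big[\one_{E_t}\sum_x\eps_t(x)\Delta_x\Big]\lesssim\frac ct\sum_x\alpha(x)\Delta_x.
\]
Summing over $\tau(g)\leq t\leq T$ and using $c\lesssim\log N$ proves~\eqref{eq:linear}.
The last claim follows by letting $T\to\infty$, and then taking the infimum over admissible $\alpha$. \qed

\end{document}
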